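\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}

\title{Adversarially Robust Shadow Tomography by Plain Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

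\begin{document}
\maketitle

\begin{abstract}
Shadow tomography asks for the expectation values of $M$ observables
$O_1,\dots,O_M$ in an unknown $d$-dimensional state. Aliakbarpour et
al.~\cite{ABC25} showed that single-copy measurements solve this task even if
an adversary rewrites a $\gamma$-fraction of the outcomes. Their proof combines
hypercontractivity with the theory of truncated means. It gives error
$O(\gamma\log(1/\gamma)\max_k\hs{O_k})$ from $O(\log(M/\delta)/\gamma^2)$
copies, with probability $1-\delta$.

We give a one-page proof, which also removes the factor $\log(1/\gamma)$. For
the same measurement, we write down a single-shot estimator of $\Tr[O\rho]$ that
is exactly unbiased and never exceeds $2.4\hs{O}$ in absolute value. The
ordinary average of such an estimator is already robust. The estimator is the
imaginary part of a Riesz product, and the analysis needs one elementary
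integral and Hoeffding's inequality.

We also give short proofs, free of logarithmic losses, of the two companion
results of~\cite{ABC25}. The worst-case error is
$\Theta(\min\{1,\gamma\sqrt M,\gamma\sqrt d\})$, and a rank-$r$ state can be
learned to trace distance $O(\gamma\sqrt r)$ from $O(dr/\gamma^2)$ copies.
\end{abstract}

\section{Introduction}

An experiment on a quantum system usually aims at a list of expectation values
and has no need for the whole density matrix. Estimating such a list is the
shadow tomography problem~\cite{Aar20}. The classical shadows
algorithm~\cite{HKP20} measures every copy separately in a random basis. The
number of copies it needs depends on the Hilbert--Schmidt norms of the
observables, and only logarithmically on how many there are.

Some of the recorded outcomes may be wrong in ways that no noise model
anticipates. Following~\cite{ABCL25}, Aliakbarpour, Braverman, Chia, Lin, Liu,
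Oufkir and Shen~\cite{ABC25} let an adversary choose these errors. Their main
theorem says that corrupting a $\gamma$-fraction of the outcomes need only cost
about $\gamma\hs{O}$ in accuracy, at no extra cost in copies. They keep the usual
single-shot estimator, which has a large range, and combine its values by a
robust rule. The work then lies in bounding the tails of the estimator and
analyzing the rule.

We change the single-shot estimator instead. The measurement admits many
unbiased estimators, and one of them is bounded by a constant times $\hs{O}$.
With this choice there are no tails to bound and no outliers to remove.

\subsection{The corruption model}

We are given $n$ copies of a state $\rho\in\C^{d\times d}$ and Hermitian matrices
$O_1,\dots,O_M$ with $\op{O_k}\le1$. A \emph{non-adaptive single-copy algorithm}
selects one POVM for each copy in advance. All of its randomness comes from a
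seed, on which the POVMs may depend.

\begin{definition}[$\gamma$-adversarial corruption~\cite{ABCL25,ABC25}]
Let $0<\gamma\le 1$. The adversary sees the measurements and their outcomes
$x_1,\dots,x_n$. It hands the algorithm any list $y_1,\dots,y_n$ that differs
from $x_1,\dots,x_n$ in at most $\gamma n$ positions.
\end{definition}

The algorithm returns numbers $E_1,\dots,E_M$. It has \emph{error $\eps$ with
probability $1-\delta$} if, for every state and every adversary,
$\max_k|E_k-\Tr[O_k\rho]|\le\eps$ holds with probability at least $1-\delta$.

\subsection{Results}

A lower bound sets the scale of the problem. The following is
\cite[Theorem 1.2]{ABC25} without its logarithmic losses.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $m=\min\{M,\lfloor d/2\rfloor\}$. There are observables
$O_1,\dots,O_M$ such that, for every $n$, a non-adaptive single-copy algorithm
that has error $\eps$ with probability $2/3$ under $\gamma$-adversarial
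corruption must satisfy
\[
\eps\ge\tfrac1{256}\min\{1,\gamma\sqrt m\}.
\]
\end{theorem}

Our main subject is the upper bound.

\begin{theorem}[Main theorem]\label{thm:main}
There is a non-adaptive single-copy algorithm, whose measurements do not depend
on the observables, with the following guarantee under $\gamma$-adversarial
corruption. For all $O_1,\dots,O_M$, if
$n\ge\frac{2}{\gamma^2}\ln\frac{2M}{\delta}$, then with probability at least
$1-\delta$,
\[
|E_k-\Tr[O_k\rho]|\le 7.2\,\gamma\,\hs{O_k}\qquad\text{for all }k\in[M].
\]
Thus error $\eps=7.2\,\gamma\max_k\hs{O_k}$ is achieved with
\[
n=O\Big(\frac{\max_k\hs{O_k}^2}{\eps^2}\log\frac{2M}\delta\Big)
 =O\Big(\frac1{\gamma^2}\log\frac{2M}\delta\Big)\quad\text{copies.}
\]
\end{theorem}

This is \cite[Theorem 1.4]{ABC25} in the form stated in the introduction of that
paper. The version restated and proved in its Section~6 has an additional factor
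$\log(1/\gamma)$ in the error. Our proof is in Sections~\ref{sec:score}
and~\ref{sec:proof}, and is independent of the other results.

\begin{remark}\label{rem:other}
In Section~\ref{sec:other} the same averaging argument gives error
$O(\gamma\hs{O_k})$ for any $4$-design, and error $3\gamma\sqrt M$ for a
measurement tailored to the observables. We also have $\hs{O_k}\le\sqrt d$, and
the estimate $0$ has error at most $1$. So Theorem~\ref{thm:lower} is tight up to
a constant for all $M$, $d\ge2$ and $\gamma$.
\end{remark}

The main theorem yields \cite[Corollary 1.5]{ABC25}, again without logarithmic
losses.

\begin{corollary}\label{cor:tomography}
Under $\gamma$-adversarial corruption, a state of rank at most $r$ can be learned
to trace distance $29\gamma\sqrt r$, with probability $1-\delta$, from
$O((dr+\log(1/\delta))/\gamma^2)$ copies.
\end{corollary}

\subsection{Related works}

\paragraph{Robust shadow tomography}
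The only earlier proof of the upper bound that we know is that
of~\cite{ABC25}, which we review in Section~\ref{sec:old}. For $M<d$, a result
reported in~\cite[Section 10.30.31]{Sen26} applies truncated means to random
combinations of the observables. It obtains error
$O(\gamma\kappa\sqrt{M\log(1/\gamma)})$, where
$\kappa=\sup_\psi\|(\langle\psi|O_k|\psi\rangle)_k\|_2$.

\paragraph{Choice of estimator}
It is well known that an overcomplete POVM has many unbiased estimators, and
that one can optimize over them~\cite{PD07,CMD26}. Zambrano~\cite{Zam26} does so
by a convex program that includes a constraint on the range.

\paragraph{Distinguishability and joint measurability}
Ambainis and Emerson~\cite{AE07} showed that a $4$-design POVM, and in particular
the uniform POVM, separates two states by a constant times their
Hilbert--Schmidt distance. Matthews, Wehner and Winter~\cite{MWW09} develop the
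duality theory of such inequalities, and also analyze the uniform POVM through
independent exponential variables. The \emph{existence} of a bounded unbiased
estimator is the dual form of the Ambainis--Emerson inequality (see
Section~\ref{sec:other}). Our proof of Theorem~\ref{thm:main} uses neither that
inequality nor duality. The bound $3\gamma\sqrt M$ reflects the known fact that
$M$ binary measurements are jointly measurable at visibility
$1/\sqrt M$~\cite[Theorem 7.7]{BN18}, which builds on~\cite{PSS18}.

\paragraph{Riesz products}
Taking the imaginary part of $\prod_j(1+\ii\lambda_js_j)$ is a classical way to
build a bounded function with prescribed square-summable coefficients. It goes
back to Salem and Zygmund~\cite{SZ47}; see~\cite{Ble14} for its role in the
Khintchine and Grothendieck inequalities. Our contribution is to turn this device
into an estimator for classical shadows, and to observe that robustness follows.

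\section{Technical overview}

\subsection{The truncated mean and its logarithm}\label{sec:old}

For an outcome $v$ of the uniform POVM, the usual estimator of $\Tr[O\rho]$ is
$(d+1)\langle v|O|v\rangle-\Tr O$. Its range can be of order $d$ even when
$\hs O=1$. The proof in~\cite{ABC25} handles this in four steps.
\begin{enumerate}
\item It imports a hypercontractive inequality for the outcome
distribution~\cite[Theorem 5.7]{ABCL25}.
\item It deduces bounds on the central moments of every order $h$.
\item It shows that such a bound keeps the mean stable when mass $O(\gamma)$ is
deleted.
\item It applies a theorem on truncated means~\cite[Proposition 1.18]{DK23} and
takes $h\approx\log(1/\gamma)$.
\end{enumerate}
The resulting logarithm belongs to the estimator. For $O=\proj\psi$ and
$\rho=\I/d$, the variable $(d+1)|\langle v|\psi\rangle|^2$ tends to a standard
exponential as $d\to\infty$. Trimming mass $2\gamma$ from both ends of that law
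moves its mean by $\Theta(\gamma\log(1/\gamma))$ for small $\gamma$.

\subsection{Our algorithm}

Call a real function $f$ of the outcome a \emph{score} for $O$ if its mean is
$\Tr[O\rho]$ in every state $\rho$. If $|f|\le B$ everywhere, the adversary can
move the average of $f$ by at most $2\gamma B$. So all we need is a score with
$B=O(\hs O)$.

Giving the outcome vector an independent random length makes the underlying
measure Gaussian. Under that measure the coordinates in an eigenbasis of $O$ are
independent, and comparing each squared modulus with its median gives fair signs
$s_j$. Suppose $O$ has eigenvalues $\lambda_j$ with $\sum_j\lambda_j^2=1$. The sum
$\sum_j\lambda_js_j$ is a score up to a constant factor, but it can be as large
as $\sqrt d$. However, Born's rule is quadratic in the outcome, so a product of
two or more distinct signs has mean zero in \emph{every} state. We may add such
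products freely, and
\[
\Imag\prod_j(1+\ii\lambda_js_j)
=\sum_j\lambda_js_j-\sum_{j<j'<j''}\lambda_j\lambda_{j'}\lambda_{j''}\,
s_js_{j'}s_{j''}+\cdots
\]
is at most $\sqrt e$ in absolute value. None of the four steps above is needed.

\subsection{Lower bound}

We keep the hard states and the coupling adversary of~\cite{ABCL25,ABC25}. In
place of the Haar-random observables that~\cite{ABC25} takes from~\cite{CCHL21},
we use matrices of random signs, which Hoeffding's inequality controls. We then
bound total variation distance directly.

\section{Preliminaries}

\subsection{Norms, concentration and covering}

We write $\op\cdot$, $\hs\cdot$ and $\|\cdot\|_1$ for the operator,
Hilbert--Schmidt and trace norms. The trace distance of two states is
$\frac12\|\rho-\sigma\|_1$. A POVM $\{F_x\}$ gives outcome $x$ with probability
$\Tr[F_x\rho]$. For continuous outcomes, $F_x$ is a density and sums over $x$ are
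integrals.

Hoeffding's inequality~\cite{Hoe63} says that independent real variables with
$|X_t|\le b_t$ satisfy
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_t(X_t-\E X_t)>u\Big]\le\exp\Big(-\frac{u^2}{2\sum_tb_t^2}\Big)
\qquad(u>0).
\end{equation}
Sections~\ref{sec:lower} and~\ref{sec:tomography} also use the standard volume
bound: any subset of the unit ball of a $q$-dimensional real normed space
contains an $\eta$-net of itself with at most $(1+2/\eta)^q$ points.

\subsection{The Gaussian POVM}\label{sec:gauss}

Let $\mu$ be the measure on $\C^d$ with density $\pi^{-d}e^{-\|g\|^2}$. Under
$\mu$, the coordinates $g_j$ in any orthonormal basis are independent and
symmetric, and $|g_j|^2$ has density $e^{-x}$ on $[0,\infty)$. Hence
$\E_\mu\proj g=\I$, and $\proj g\,\dd\mu(g)$ is a POVM. We call it the
\emph{Gaussian POVM}. Its outcome has law $\langle g|\rho|g\rangle\,\dd\mu(g)$.

Physically this is the measurement of~\cite{ABC25}. Under $\mu$ we have
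$g=\sqrt R\,v$, with $v$ a uniform unit vector and $R\sim\mathrm{Gamma}(d,1)$
independent of it. Born's weight factors as
$\langle g|\rho|g\rangle=(R/d)\cdot d\langle v|\rho|v\rangle$. So one may measure
the uniform POVM, whose outcome $v$ has density $d\langle v|\rho|v\rangle$, and
multiply $v$ by the square root of an independent $\mathrm{Gamma}(d+1,1)$
variable. This rescaling may take place before or after the corruption, since
either way at most $\gamma n$ of the resulting vectors are affected.

\section{Lower bound}\label{sec:lower}

\subsection{The observables}

\begin{lemma}\label{lem:obs}
Let $m\ge1$ and $D=2m$. There are traceless Hermitian
$O_1,\dots,O_m\in\C^{D\times D}$ with $\Tr[O_k^2]=D/64$ and
$\op{\sum_ka_kO_k}\le\|a\|_2$ for all $a\in\R^m$.
\end{lemma}

\begin{proof}
We use the standard net argument. Let $A_1,\dots,A_m$ be $m\times m$ matrices of
independent fair signs, and put $T(a,u,v)=\sum_ka_k\,u^{\top}A_kv$. For unit
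vectors $a,u,v\in\R^m$ this is a combination of the signs whose squared
coefficients sum to $1$. By~\eqref{eq:hoeffding} it exceeds $4\sqrt m$ with
probability at most $e^{-8m}$. The unit sphere has a $\frac16$-net of size at most
$13^m$, and $13^3<e^8$. So we can fix the signs so that $T\le4\sqrt m$ on all
triples of net points.

Let $L$ be the maximum of $T$ over triples of unit vectors. Moving the three
vectors of a maximizer into the net, one at a time, shows that
$L\le4\sqrt m+3L/6$. Hence $L\le8\sqrt m$, that is,
$\op{\sum_ka_kA_k}\le8\sqrt m\,\|a\|_2$. The matrices
\[
O_k=\frac1{8\sqrt m}\begin{pmatrix}0&A_k\\A_k^\top&0\end{pmatrix}
\]
are traceless, obey the norm bound, and have $\Tr[O_k^2]=2m^2/(64m)=D/64$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Place the observables of Lemma~\ref{lem:obs} on a $D$-dimensional subspace of
$\C^d$, and set $O_k=0$ for $k>m$. Our states lie in this subspace, so we may
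compress all POVMs to it. Let $\alpha=\frac12\min\{1,\gamma\sqrt m\}$ and
\[
\rho_0=\frac{\I}{D},\qquad \rho_k=\frac{\I+\alpha O_k}{D}\quad(k\in[m]).
\]
These are states, and $\Tr[O_k(\rho_k-\rho_0)]=\alpha/64$. For $F\succeq0$, a
suitable choice of signs gives
$\sum_k|\Tr[FO_k]|=\Tr[F\sum_k\pm O_k]\le\sqrt m\,\Tr F$. So for any POVM
$\{F_x\}$, the outcome laws $p_k$ of the states $\rho_k$ satisfy
\begin{equation}\label{eq:tv}
\frac1m\sum_{k=1}^m\TV(p_0,p_k)
=\frac{\alpha}{2Dm}\sum_x\sum_{k=1}^m|\Tr[F_xO_k]|
\le\frac{\alpha}{2\sqrt m}\le\frac\gamma4 .
\end{equation}

Let the true state be $\rho_0$. The adversary draws $k\in[m]$ uniformly.
Independently for each copy $t$, it draws $y_t$ given the outcome $x_t$ from a
maximal coupling of that copy's laws $p_0$ and $p_k$. It submits $y$ if $y$
differs from $x$ in at most $\gamma n$ positions, and submits $x$ otherwise.
Consider three events, with the same seed throughout.
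\begin{enumerate}
\item The adversary submits $y$. By~\eqref{eq:tv} and Markov's inequality, this
fails with probability at most $1/4$.
\item On the submitted list, the algorithm is $\eps$-accurate for $\rho_0$. This
fails with probability at most $1/3$.
\item On $y$, the algorithm is $\eps$-accurate for $\rho_k$. Given $k$ and the
seed, $y$ is distributed as uncorrupted data from $\rho_k$. So this also fails
with probability at most $1/3$.
\end{enumerate}
With positive probability all three hold. Then one number $E_k$ is within $\eps$
of both $\Tr[O_k\rho_0]$ and $\Tr[O_k\rho_k]$, so $2\eps\ge\alpha/64$.
\end{proof}

\section{Shadow tomography algorithm}

\subsection{A bounded score}\label{sec:score}

Write a nonzero Hermitian matrix as $O=\hs O\sum_j\lambda_j\proj{e_j}$, where
$e_1,\dots,e_d$ is an orthonormal basis and $\sum_j\lambda_j^2=1$. For $g\in\C^d$
put $g_j=\langle e_j|g\rangle$ and
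\begin{equation}\label{eq:score}
f_O(g)=\frac{\hs O}{\ln2}\,\Imag\prod_{j=1}^d(1+\ii\lambda_js_j),
\qquad\text{where}\quad
s_j=\begin{cases}+1&\text{if }|g_j|^2>\ln2,\\-1&\text{otherwise.}\end{cases}
\end{equation}
For $O=0$ put $f_O=0$.

\begin{lemma}\label{lem:score}
We have $|f_O(g)|\le2.4\hs O$ for all $g\in\C^d$. If $g$ is the outcome of the
Gaussian POVM on $\rho$, then $f_O(g)$ has mean $\Tr[O\rho]$.
\end{lemma}

\begin{proof}
We may assume $\hs O=1$. The product in~\eqref{eq:score} has squared modulus
$\prod_j(1+\lambda_j^2)\le e$, and $\sqrt e/\ln2<2.4$. This proves the bound.

The mean is $\E_\mu[f_O(g)\langle g|\rho|g\rangle]$, so it suffices to show that
$\E_\mu[f_O(g)\proj g]=O$. We compare entries in the basis $(e_j)$. For $j\ne l$,
the map $g_j\mapsto-g_j$ preserves both $\mu$ and $f_O$, so
$\E_\mu[f_O\,g_j\overline{g_l}]=0$. For the diagonal entries, note that
\[
\E_\mu[s_j]=2e^{-\ln2}-1=0,\qquad
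\E_\mu\big[|g_j|^2s_j\big]=2\int_{\ln2}^\infty xe^{-x}\,\dd x-1=\ln2 .
\]
Since the coordinates are independent,
\[
\E_\mu\Big[|g_j|^2\prod_{l}(1+\ii\lambda_ls_l)\Big]
=\E_\mu\big[|g_j|^2(1+\ii\lambda_js_j)\big]\prod_{l\ne j}\E_\mu[1+\ii\lambda_ls_l]
=1+\ii\lambda_j\ln2 .
\]
Taking imaginary parts gives $\E_\mu[f_O\,|g_j|^2]=\lambda_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{algorithm}[H]
\caption{Shadow tomography by averaging}\label{alg:main}
\begin{algorithmic}[1]
\State Measure each copy with the Gaussian POVM. Receive the corrupted list
$y_1,\dots,y_n\in\C^d$.
\State For each $k\in[M]$, return $E_k=\frac1n\sum_{t=1}^nf_{O_k}(y_t)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We use Algorithm~\ref{alg:main}. Let $x_1,\dots,x_n$ be the true outcomes, which
are independent, and let $B_k=2.4\hs{O_k}$. By Lemma~\ref{lem:score},
Hoeffding's inequality and a union bound,
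\[
\Big|\frac1n\sum_{t=1}^nf_{O_k}(x_t)-\Tr[O_k\rho]\Big|\le\gamma B_k
\qquad\text{for all }k,
\]
except with probability $2Me^{-n\gamma^2/2}\le\delta$. The adversary changes at
most $\gamma n$ terms of the sum, each by at most $2B_k$. Therefore
$|E_k-\Tr[O_k\rho]|\le3\gamma B_k=7.2\,\gamma\hs{O_k}$.
\end{proof}

\begin{remark}
Unlike the truncated mean, the algorithm does not use $\gamma$. For any $n$, the
same proof gives error $2.4\hs{O_k}\big(2\gamma+\sqrt{2\ln(2M/\delta)/n}\big)$.
The algorithm does have to diagonalize each observable once. After that, a score
costs $O(d\cdot\operatorname{rank}O_k)$ arithmetic operations.
\end{remark}

\subsection{Other measurements}\label{sec:other}

We now justify Remark~\ref{rem:other}. The proof just given works for any POVM:
scores bounded by $B_k$ yield error $3\gamma B_k$ from the same number of copies.
It remains to exhibit the scores.

\paragraph{Designs}
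Formula~\eqref{eq:score} needs the exact uniform POVM. For designs we use duality
and one cited inequality. Let $\{F_x\}$ be the POVM of a finite complex
projective $4$-design. Every traceless Hermitian $\Delta$ satisfies
$\sum_x|\Tr[F_x\Delta]|\ge\hs\Delta/3$; see~\cite{AE07} and
\cite[Eq.~(15) and its proof]{MWW09}. So the functional
$(\Tr[F_x\Delta])_x\mapsto\Tr[O\Delta]$ is well defined on a subspace of real
$\ell_1$ and has norm at most $3\hs O$. By the Hahn--Banach theorem it is
represented by a real function $h$ with $|h|\le3\hs O$. The matrix
$O-\sum_xh(x)F_x$ is orthogonal to every traceless $\Delta$, so it equals $c\,\I$,
and $|c|\le\op O+3\hs O$. Then $h+c$ is a score bounded by $7\hs O$. For
comparison, \cite[Theorem 2.6]{ABC25} gives error $O(t\gamma^{1-1/t}\hs O)$ for
$t$-designs.

\paragraph{Few observables}
The following is an explicit form of the joint measurability result
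in~\cite{BN18}. For $z\in\{\pm1\}^M$ let
\[
F_z=2^{-M-1}\Big(\I+\frac1{\sqrt M}\sum_kz_kO_k\Big)^2\succeq0 .
\]
Expanding the square and summing over $z$ gives
\[
\sum_zF_z=\frac12\Big(\I+\frac1M\sum_kO_k^2\Big)\preceq\I,
\qquad \sum_zz_kF_z=\frac{O_k}{\sqrt M}.
\]
Complete the POVM with one more outcome, labelled by the vector $z=0$. Then
$\sqrt M\,z_k$ is a score for $O_k$ bounded by $\sqrt M$.

\section{Quantum state tomography}\label{sec:tomography}

Like~\cite{ABC25}, we use a minimum-distance estimate in the style of
Yatracos~\cite{Yat85}. We cover the observables instead of the states, so a net
of constant resolution is enough. A similar net-based reduction appears
in~\cite[Section 12.3]{Sve26}.

\begin{proof}[Proof of Corollary~\ref{cor:tomography}]
Let $\mathcal N$ be a $\frac18$-net of the operator-norm unit ball of
$\C^{d\times r}$ with $|\mathcal N|\le17^{2dr}$. The observables $WW^\dagger$,
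$W\in\mathcal N$, have operator norm at most $1$ and Hilbert--Schmidt norm at most
$\sqrt r$. With $O((dr+\log(1/\delta))/\gamma^2)$ copies, Theorem~\ref{thm:main}
gives estimates $E_W$ that all have error at most $\eps_0=7.2\gamma\sqrt r$, with
probability $1-\delta$. Assume that this event holds.

Return a state $\hat\rho$ that minimizes $\max_W|\Tr[WW^\dagger\hat\rho]-E_W|$
among states of rank at most $r$, and put $\Delta=\hat\rho-\rho$. Since $\rho$ is
a candidate, $|\Tr[WW^\dagger\Delta]|\le2\eps_0$ for all $W\in\mathcal N$. As
$\Delta\preceq\hat\rho$, it has at most $r$ positive eigenvalues. The projector
onto their eigenvectors is therefore $VV^\dagger$ for some $V\in\C^{d\times r}$
with $\op V\le1$. Choose $W\in\mathcal N$ with $\op{V-W}\le\frac18$, so that
$\op{VV^\dagger-WW^\dagger}\le\frac14$. Since $\Delta$ is traceless,
\[
\tfrac12\|\Delta\|_1=\Tr[VV^\dagger\Delta]\le2\eps_0+\tfrac14\|\Delta\|_1 .
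\]
Hence $\frac12\|\Delta\|_1\le4\eps_0\le29\gamma\sqrt r$.
\end{proof}

As in~\cite{ABC25}, the post-processing in this last reduction is not
computationally efficient.

\end{document}
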